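\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Defn.}
\newtheorem{prop}{Prop.}
\newtheorem{fact}{Fact}
\newcommand{\ul}{\underline}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathcal{F}_q}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\huge A Short Proof of the Coset Code Inner Bound for a Classical-Quantum MAC with Distributed States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the two-sender classical-quantum multiple access channel with IID classical states, of which each sender knows its own component non-causally (QMSTx). Padakandla derived an inner bound to its capacity region by combining IID codes with union coset codes. We give a short, self-contained proof of this bound for finite alphabets, a finite-dimensional output, additive costs and an arbitrary finite field. One random equation defines both layers of the code, the receiver makes one measurement, and three classes of decoding errors give the three inequalities of the bound directly. Beyond elementary probability and matrix algebra, only the Hayashi--Nagaoka inequality is used.
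\end{abstract}

\section{Introduction}
\label{Sec:Intro}

Two transmitters (Txs) wish to send independent messages to one receiver (Rx) over a classical-quantum (CQ) channel governed by an IID pair of classical states $S_1,S_2$. Tx $j$ learns the whole sequence $S_j^n$ before it encodes, while the Rx sees only the quantum output. Following \cite{Pad22}, we call this channel a QMSTx. The main result of \cite{Pad22} is an inner bound \cite[Thm.~3]{Pad22} built from a layer of IID codes, on auxiliary variables $U_1,U_2$, and a layer of union coset codes (UCCs), on field-valued variables $V_1,V_2$. The other achievability theorems of that article are special cases. Our goal is a simple and complete proof of this bound.

The proof outlined in \cite[Sec.~V]{Pad22} takes its code and encoder from the classical work \cite{PadPra}. It decodes $U_1,U_2$ jointly, measures the resulting state again to find $V_1\oplus V_2$, handles binning by overcounting, and ends with Fourier--Motzkin elimination. Later work on mixtures of IID and coset codes, for the broadcast channel \cite{GouPad}, replaces overcounting by a likelihood encoder. It decodes through Sen's tilting, smoothing and augmentation \cite{Sen}, of which \cite{Wilde} gives a recent streamlined account.

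We simplify the argument in three ways. Firstly, the two layers are merged. The bin of message $m_j$ is the solution set of one equation $Gv=\phi_j(m_j,u)$, where $G$ is a common random matrix and $\phi_j$ a random labeling. Messages are not split, and there are no auxiliary rates to eliminate. Secondly, one variance computation replaces the transmitted sequences by exactly IID ones, which settles covering, binning and costs together. Thirdly, the Rx uses one test per message pair. Only three classes of errors remain, and four typical projectors handle them, with no second measurement and no tilting. The argument applies unchanged on the boundary of the region.

Sec.~\ref{Sec:Prelim} states the problem and Sec.~\ref{Sec:Idea} explains the idea. Sec.~\ref{Sec:Main} contains the theorem and its entire proof, and Sec.~\ref{Sec:Special} derives the special cases. We do not enlarge the inner bound or revisit the example by which \cite{Pad22} separates it from the IID bound. A journal version \cite{Pad25} has appeared. We have not had access to its text, so our theorem numbers and comparisons refer to \cite{Pad22}.

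The tools we use are known. Binning against a state is due to Gelfand and Pinsker \cite{GelPin}, and was carried to CQ channels in \cite{Boche}. Using one linear map at both terminals is the idea of K\"orner and Marton \cite{KorMar}, brought to the MAC with states in \cite{PhiZam,PadPra}. Building a channel code by conditioning an IID source on a hash value follows \cite{RenRen,Yassaee,Muramatsu}. The associated change of measure is that of the likelihood encoder \cite{Song}, applied to CQ binning in \cite[Sec.~II-B]{GouPad}, and our variance bound is a two-level form of the leftover hash computation \cite{ILL}. The placement of the four projectors, three in the test and one on the state, is due to Fawzi, Hayden, Savov, Sen and Wilde \cite[Thm.~2]{Fawzi}. Our way of merging tests is a smooth variant of the unions of quantum tests in \cite{Harrow,Anshu}. What we contribute is the merged code and the observation that, with this code, these tools give the whole bound in one step.

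\section{Preliminaries and Problem Statement}
\label{Sec:Prelim}

We write $[n]\triangleq\{1,\dots,n\}$, and $\Fq$ is the field with $q$ elements and addition $\oplus$. Logarithms are to base $2$, $\bI$ is the identity operator, and an underline denotes a pair, as in $\ul m=(m_1,m_2)$.

A QMSTx consists of finite input sets $\mathcal X_j$, finite state sets $\mathcal S_j$, a probability mass function (PMF) $p_{\ul S}$, density operators $\rho_{\ul x\ul s}$ on a finite-dimensional space $\mathcal H_Y$, and costs $\kappa_j:\mathcal X_j\times\mathcal S_j\to[0,\infty)$, for $j\in[2]$. For sequences of length $n$, $\rho_{\ul x\ul s}$ denotes the tensor product of the letterwise outputs and $\overline\kappa_j(x_j,s_j)$ the average of the letterwise costs.

\begin{definition}
A code of length $n$ comprises maps $e_j:[M_j]\times\mathcal S_j^n\to\mathcal X_j^n$ and a POVM $\{\lambda_{\ul m}:\ul m\in[M_1]\times[M_2]\}$ on $\mathcal H_Y^{\otimes n}$. Put $x_j=e_j(m_j,s_j)$. The error probability $\overline\xi$ and the costs $\tau_j(e_j)$ are the means of $\tr[(\bI-\lambda_{\ul m})\rho_{\ul x\ul s}]$ and $\overline\kappa_j(x_j,s_j)$, for uniform $\ul m$ and independent $\ul s\sim p^n_{\ul S}$.
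\end{definition}

\begin{definition}
We call $(\ul R,\ul\tau)\in[0,\infty)^4$ \emph{achievable} if some sequence of codes, indexed by $n$, satisfies $\overline\xi\to0$, $n^{-1}\log M_j\to R_j$ and $\lim\tau_j(e_j)\le\tau_j$ for $j\in[2]$.
\end{definition}

\begin{definition}
A \emph{test channel} comprises finite sets $\mathcal U_1,\mathcal U_2$, a finite field $\Fq$ and conditional PMFs $p_{U_jV_jX_j|S_j}$ on $\mathcal U_j\times\Fq\times\mathcal X_j$. It defines the PMF $p\triangleq p_{\ul S}\,p_{U_1V_1X_1|S_1}\,p_{U_2V_2X_2|S_2}$, the variable $W\triangleq V_1\oplus V_2$, and the state
\[
\sigma\triangleq\sum_{\ul s,\ul u,\ul v,\ul x}p(\ul s,\ul u,\ul v,\ul x)\,
|\ul s,\ul u,\ul v,v_1\oplus v_2,\ul x\rangle\langle\ul s,\ul u,\ul v,v_1\oplus v_2,\ul x|\otimes\rho_{\ul x\ul s}
\]
on $\ul S\,\ul U\,\ul V W\ul X Y$. All information quantities refer to $\sigma$. We abbreviate
\[
Z\triangleq(U_1,U_2,W),\qquad h_0\triangleq\min_{i\in[2]}H(V_i|U_iS_i),\qquad h_j\triangleq H(U_j|S_j)\ \text{ for }j\in[2].
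\]
\end{definition}

Throughout, $\epsilon\triangleq2^{-n^{2/3}}$, and $o(1)$ refers to $n\to\infty$. Let $(A^n,B^n)$ be IID on finite alphabets. Then $-\log p^n_{A|B}(A^n|B^n)$ has mean $nH(A|B)$ and variance $O(n)$, so Chebyshev's inequality gives
\begin{equation}
\label{Eq:AEP}
\Pr\left\{\epsilon\,2^{-nH(A|B)}\le p^n_{A|B}(A^n|B^n)\le\epsilon^{-1}2^{-nH(A|B)}\right\}=1-o(1).
\end{equation}
This is all the typicality we need. We quote one result.

\begin{fact}[Hayashi--Nagaoka {\cite[Lemma~2]{HayNag}}]
\label{Fact:HN}
If $0\le A\le\bI$ and $B\ge0$, then $\bI-(A+B)^{-1/2}A(A+B)^{-1/2}\le2(\bI-A)+4B$, with inverses taken on the support.
\end{fact}

\section{Role of the Random Labels}
\label{Sec:Idea}

This section is motivation and is not used in the proof. Given its state, Tx $j$ has about $nh_j$ bits of freedom in choosing $u_j$, and at least about $nh_0$ more in choosing $v_j$. We spend them on the equation $Gv_j=\phi_j(m_j,u_j)$. The left side lies in a vector space of size about $2^{nh_0}$. The label on the right is drawn from a set about $2^{nh_j}$ times larger. Thus only a fraction $2^{-nh_j}$ of the sequences $u_j$ admit a solution, and these form an unstructured bin. For each of them, the solutions $v_j$ form a coset of $\ker G$.

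Adding the two equations gives $Gw=\phi_1(m_1,u_1)\oplus\phi_2(m_2,u_2)$, which the Rx can check without knowing $v_1,v_2$ separately. A candidate with a wrong message pair changes the argument $(m_j,u_j)$ for a nonempty set $J$ of Txs, and so meets fresh labels. It passes the check with probability about $2^{-n(h_0+\sum_{j\in J}h_j)}$. On a classical channel, about $2^{n(\sum_{j\in J}R_j+H(Z|U_{J^c}Y))}$ such candidates are plausible, where $U_{J^c}\triangleq(U_j:j\notin J)$. Comparing the two exponents for the three choices of $J$ gives exactly the inner bound. A candidate that changes only $w$ carries the correct messages, and our decoder will not be charged for it.

\section{Inner Bound based on IID and Union Coset Codes}
\label{Sec:Main}

\begin{theorem}[{\cite[Thm.~3]{Pad22}}]
\label{Thm:Main}
Let $(\ul R,\ul\tau)\in[0,\infty)^4$. Suppose that a test channel satisfies $\E\,\kappa_j(X_j,S_j)\le\tau_j$ and
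\begin{align*}
R_j&\le I(U_j;U_{3-j}Y)-I(U_j;S_j)-H(W|\ul UY)+\min_{i\in[2]}H(V_i|U_iS_i),\\
R_1+R_2&\le I(\ul U;Y)-I(\ul U;\ul S)-H(W|\ul UY)+\min_{i\in[2]}H(V_i|U_iS_i)
\end{align*}
for $j\in[2]$. Then $(\ul R,\ul\tau)$ is achievable over the QMSTx.
\end{theorem}

The cost condition is written out in \cite[Thm.~1]{Pad22} and left implicit in \cite[Thm.~3]{Pad22}.

\medskip\noindent\textit{Proof.}
The form of $p$ gives $H(\ul U|\ul S)=h_1+h_2$. Hence $I(\ul U;Y)-I(\ul U;\ul S)=h_1+h_2-H(\ul U|Y)$. Likewise $I(U_j;U_{3-j}Y)-I(U_j;S_j)=h_j-H(U_j|U_{3-j}Y)$. By the chain rule, the three rate conditions read
\begin{equation}
\label{Eq:Region}
\sum_{j\in J}R_j+H(Z|U_{J^c}Y)\le h_0+\sum_{j\in J}h_j\qquad\text{for }\emptyset\ne J\subseteq[2].
\end{equation}
From now on $s_j,u_j,v_j,x_j,w$ and $z=(u_1,u_2,w)$ are sequences of length $n$, and $p$ is the $n$-fold product PMF.

\subsection{Code Structure}

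Let $k\ge0$ be the least integer with $q^k\ge\epsilon^22^{nh_0}$, with the convention $\Fq^0=\{0\}$. Set
\begin{equation}
\label{Eq:Sizes}
Q\triangleq q^k,\qquad L_j\triangleq\lceil\epsilon^22^{nh_j}\rceil,\qquad M_j\triangleq\lceil\epsilon^{10}2^{nR_j}\rceil.
\end{equation}
Since $R_j\ge0$, we have $n^{-1}\log M_j\to R_j$. Fix a set $\mathcal L_j\supseteq\Fq^k$ of size $L_jQ$. Choose a matrix $G\in\Fq^{k\times n}$ and labels $\phi_j(m_j,u_j)\in\mathcal L_j$, for $j\in[2]$, $m_j\in[M_j]$ and $u_j\in\mathcal U_j^n$, all uniformly and independently. The bins, and the sum of a pair of bins, are
\begin{align*}
c_j(m_j)&\triangleq\{(u_j,v_j):Gv_j=\phi_j(m_j,u_j)\},\\
d(\ul m)&\triangleq\{(u_1,u_2,v_1\oplus v_2):(u_j,v_j)\in c_j(m_j)\text{ for }j\in[2]\}.
\end{align*}

\subsection{Encoding}

For each $(j,m_j,s_j)$, independently given $G$ and the labels, draw $(u_j,v_j,x_j)$ from $p(\cdot|s_j)$ conditioned on $(u_j,v_j)\in c_j(m_j)$. If this event has probability zero, draw from $p(\cdot|s_j)$ itself. Set $e_j(m_j,s_j)\triangleq x_j$. These draws are part of the random choice of the code, so each realization has deterministic encoders.

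\subsection{Decoding POVM}

Let $\sigma_z$ be the sum of $p(\ul s,\ul u,\ul v,\ul x)\rho_{\ul x\ul s}$ over all tuples with $(u_1,u_2,v_1\oplus v_2)=z$. Let $\sigma_{u_j}$ be the sum of the $\sigma_z$ with the given $u_j$, and let $\sigma_\emptyset\triangleq\sum_z\sigma_z$. For each $A\in\{\emptyset,U_1,U_2,Z\}$, the operators $\sigma_a$ are the diagonal blocks of $(\sigma^{AY})^{\otimes n}$. Together, their eigenvalues therefore form the $n$-fold product of a PMF of entropy $H(AY)$.

Let $\pi_a$ project onto the eigenspaces of $\sigma_a$ with eigenvalues in $[\epsilon2^{-nH(AY)},\epsilon^{-1}2^{-nH(AY)}]$. By \eqref{Eq:AEP},
\begin{equation}
\label{Eq:Typ}
\sum_a\tr[(\bI-\pi_a)\sigma_a]=o(1)\qquad\text{for each of the four choices of }A.
\end{equation}
With $\alpha\triangleq\epsilon^{-1}2^{nH(ZY)}$, the definition also gives
\begin{equation}
\label{Eq:Proj}
\pi_z\le\alpha\sigma_z,\qquad\pi_a\sigma_a\pi_a\le\sigma_a,\qquad\pi_a\sigma_a\pi_a\le\epsilon^{-1}2^{-nH(AY)}\bI.
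\end{equation}
Define
\[
\gamma_z\triangleq\pi_\emptyset\pi_{u_1}\pi_z\pi_{u_1}\pi_\emptyset,\qquad
\Gamma_{\ul m}\triangleq\sum_{z\in d(\ul m)}\gamma_z,\qquad
\Theta_{\ul m}\triangleq\Gamma_{\ul m}(\Gamma_{\ul m}+\epsilon\bI)^{-1}.
\]
The Rx uses $\lambda_{\ul m}\triangleq\Theta^{-1/2}\Theta_{\ul m}\Theta^{-1/2}$, where $\Theta\triangleq\sum_{\ul m}\Theta_{\ul m}$. To complete the POVM we add the projector onto $\ker\Theta$ to $\lambda_{(1,1)}$, which preserves the following bound.

\begin{prop}
\label{Prop:POVM}
For every $z\in d(\ul m)$, we have $\bI-\lambda_{\ul m}\le2(\bI-\gamma_z)+2\epsilon\bI+4\epsilon^{-1}\sum_{\hat{\ul m}\ne\ul m}\Gamma_{\hat{\ul m}}$.
\end{prop}
\begin{proof}
We have $\Gamma_{\ul m}\ge\gamma_z$, and inversion reverses the order of positive definite operators. Also $0\le\gamma_z\le\bI$, and $(1+\epsilon-t)(t+\epsilon)\ge\epsilon$ for $t\in[0,1]$. Hence
\[
\bI-\Theta_{\ul m}=\epsilon(\Gamma_{\ul m}+\epsilon\bI)^{-1}\le\epsilon(\gamma_z+\epsilon\bI)^{-1}\le(1+\epsilon)\bI-\gamma_z.
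\]
Apply Fact~\ref{Fact:HN} to $A=\Theta_{\ul m}$ and $B=\sum_{\hat{\ul m}\ne\ul m}\Theta_{\hat{\ul m}}$, and use $\Theta_{\hat{\ul m}}\le\epsilon^{-1}\Gamma_{\hat{\ul m}}$.
\end{proof}

\subsection{Probability of Error Analysis}

Fix the message pair $\ul m$. None of the bounds below depends on it. We treat the error and the costs together through the loss
\[
\ell\triangleq\tr[(\bI-\lambda_{\ul m})\rho_{\ul x\ul s}]+\sum_{j\in[2]}\big|\overline\kappa_j(x_j,s_j)-\E\,\kappa_j(X_j,S_j)\big|.
\]
It is a function of $(G,\ul\phi,\ul s,\ul x)$, bounded by a constant $\ell_{\max}$ independent of $n$. Let $P$ be the law of $(G,\ul\phi,\ul s,\ul u,\ul v,\ul x)$ when $\ul m$ is sent with the random code.

We compare $P$ with a second law $\tilde P$. Under $\tilde P$, draw $(\ul s,\ul u,\ul v,\ul x)\sim p$, draw $G$ and the labels uniformly and independently of this tuple, and then overwrite the label $\phi_j(m_j,u_j)$ by $Gv_j$ for $j\in[2]$.

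Under $\tilde P$, the cost terms of $\ell$ have mean $o(1)$ by the law of large numbers. Moreover, $z=(u_1,u_2,v_1\oplus v_2)$ always lies in $d(\ul m)$, so Prop.~\ref{Prop:POVM} applies. For any $\rho\ge0$ and any projector $\pi$,
\[
\rho\le\rho+(2\pi-\bI)\rho(2\pi-\bI)=2\pi\rho\pi+2(\bI-\pi)\rho(\bI-\pi).
\]
Take $\rho=\rho_{\ul x\ul s}$ and $\pi=\pi_{u_2}$. By \eqref{Eq:Typ}, the trace of the last term has mean $o(1)$ under $\tilde P$. On the other term we use Prop.~\ref{Prop:POVM}. With $\tilde\sigma_z\triangleq\pi_{u_2}\sigma_z\pi_{u_2}$, this yields
\begin{equation}
\label{Eq:Split}
\E_P\,\ell\le\ell_{\max}\mathtt T_0+4\mathtt T_1+8\epsilon^{-1}\mathtt T_2+o(1),
\end{equation}
where
\[
\mathtt T_0\triangleq\|P-\tilde P\|_1,\qquad
\mathtt T_1\triangleq\sum_z\tr[(\bI-\gamma_z)\tilde\sigma_z],\qquad
\mathtt T_2\triangleq\E_{\tilde P}\sum_{\hat{\ul m}\ne\ul m}\tr[\Gamma_{\hat{\ul m}}\,\pi_{u_2}\rho_{\ul x\ul s}\pi_{u_2}].
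\]

\medskip\noindent\textit{Upper bound on $\mathtt T_0$}: This term is classical, and it is the only one that uses the randomness of $G$.

\begin{prop}
\label{Prop:T0}
$\mathtt T_0=o(1)$.
\end{prop}
\begin{proof}
Put $\chi_j(u,v)\triangleq L_jQ\,\one\{(u,v)\in c_j(m_j)\}$ and $D_j\triangleq\sum_{u,v}p(u,v|s_j)\chi_j(u,v)$. The pair $(G,\ul s)$ has the same law under $P$ and $\tilde P$. Given this pair, the two tuples $(\phi_j,u_j,v_j,x_j)$, $j\in[2]$, are independent under either law. Consider the density of the $j$th tuple with respect to the product of the uniform law of $\phi_j$ and $p(\cdot|s_j)$. Under $\tilde P$ it is $\chi_j(u_j,v_j)$. Under $P$ it is $\chi_j(u_j,v_j)/D_j$ if $D_j>0$, and $1$ if $D_j=0$. In both cases, the absolute difference of the densities averages to $|D_j-1|$ under $p(\cdot|s_j)$. The $\ell_1$ distance between product laws is at most the sum of the distances between their factors, so
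\[
\mathtt T_0\le\E_P|D_1-1|+\E_P|D_2-1|.
\]

Fix $j$ and $s_j$, and average over the uniform $G$ and $\phi_j$. Each $\chi_j(u,v)$ has mean $1$. If $u\ne u'$, the two labels are independent, so $\E[\chi_j(u,v)\chi_j(u',v')]=1$. If $u=u'$, this mean is $L_jQ\Pr\{Gv=Gv'\}$, which is $L_j$ for $v\ne v'$ and $L_jQ$ for $v=v'$. Thus
\begin{equation}
\label{Eq:Cov}
\operatorname{Cov}\big(\chi_j(u,v),\chi_j(u',v')\big)=(L_j-1)\one\{u=u'\}+L_j(Q-1)\one\{u=u',v=v'\}.
\end{equation}
Let $\mathcal A$ be the set of $(u,v)$ with $p(u|s_j)\le\epsilon^{-1}2^{-nh_j}$ and $p(u,v|s_j)\le\epsilon^{-1}2^{-n(h_j+h_0)}$, and let $\delta(s_j)\triangleq p(\mathcal A^c|s_j)$. Since $h_j+h_0\le H(U_jV_j|S_j)$, \eqref{Eq:AEP} shows that $\delta(s_j)$ has mean $o(1)$ over $s_j$.

Let $D_j'$ be the part of the sum $D_j$ taken over $\mathcal A$. Our choice of sizes gives $L_j-1\le\epsilon^22^{nh_j}$, $L_j\le2\cdot2^{nh_j}$ and $Q-1\le q\epsilon^22^{nh_0}$. By \eqref{Eq:Cov},
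\[
\Var D_j'\le\sum_{(u,v)\in\mathcal A}p(u,v|s_j)\big[(L_j-1)p(u|s_j)+L_j(Q-1)p(u,v|s_j)\big]\le(1+2q)\epsilon.
\]
Now $D_j$ has mean $1$, and $D_j-D_j'$ is nonnegative with mean $\delta(s_j)$. Therefore $\E|D_j-1|\le\sqrt{(1+2q)\epsilon}+2\delta(s_j)$. Averaging over $s_j$ proves the claim.
\end{proof}

\noindent\textit{Upper bound on $\mathtt T_1$}: This term accounts for rejection of the transmitted triple.

\begin{prop}
\label{Prop:T1}
$\mathtt T_1=o(1)$.
\end{prop}
\begin{proof}
For a family $K=(K_z)$ of operators, let $\|K\|\triangleq(\sum_z\tr[K_z\sigma_zK_z^\dagger])^{1/2}$. This is a seminorm with $\|\bI\|=1$, and left multiplication by a family of projectors $\pi$ does not increase it. Hence $\|\bI-\pi K\|\le\|\bI-\pi\|+\|\bI-K\|$. For $K_z\triangleq\pi_z\pi_{u_1}\pi_\emptyset\pi_{u_2}$, three uses of this inequality and \eqref{Eq:Typ} give $\|\bI-K\|=o(1)$, so $\|K\|\to1$. Since $K_z^\dagger K_z=\pi_{u_2}\gamma_z\pi_{u_2}$ and $\sum_z\tr\tilde\sigma_z\le1$, we get $\mathtt T_1\le1-\|K\|^2=o(1)$.
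\end{proof}

\noindent\textit{Upper bound on $\mathtt T_2$}: This term accounts for wrong message pairs, and the rate conditions enter here.

\begin{prop}
\label{Prop:T2}
If \eqref{Eq:Region} holds, then $\mathtt T_2\le9\epsilon^2$.
\end{prop}
\begin{proof}
Under $\tilde P$, condition on $G$ and $(\ul s,\ul u,\ul v,\ul x)$. For $\hat{\ul m}\ne\ul m$ and any $\hat z=(\hat u_1,\hat u_2,\hat w)$, the set $J\triangleq\{j:(\hat m_j,\hat u_j)\ne(m_j,u_j)\}$ is nonempty. The event $\hat z\in d(\hat{\ul m})$ requires both labels $\phi_j(\hat m_j,\hat u_j)$ to lie in $\Fq^k$ and to add up to $G\hat w$. A label with $j\notin J$ equals the fixed vector $Gv_j$. The labels with $j\in J$ are independent and uniform. They all lie in $\Fq^k$ with probability $\prod_{j\in J}L_j^{-1}$, and given this, their sum is uniform on $\Fq^k$. The event therefore has probability at most $(Q\prod_{j\in J}L_j)^{-1}$.

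For a given $J$, there are at most $\prod_{j\in J}M_j-1$ choices of $\hat{\ul m}$, and $\hat u_j=u_j$ for $j\notin J$. Averaging over the conditioning, we obtain
\begin{equation}
\label{Eq:T2}
\mathtt T_2\le\sum_{\emptyset\ne J\subseteq[2]}\frac{\prod_{j\in J}M_j-1}{Q\prod_{j\in J}L_j}\,\Omega_J,
\qquad\text{where}\quad
\Omega_J\triangleq\sum_{z,\hat z:\ \hat u_{J^c}=u_{J^c}}\tr[\gamma_{\hat z}\tilde\sigma_z].
\end{equation}
We claim that
\begin{equation}
\label{Eq:Omega}
\Omega_J\le\alpha\epsilon^{-1}2^{-nH(U_{J^c}Y)}=\epsilon^{-2}2^{nH(Z|U_{J^c}Y)}.
\end{equation}
For each $u_1$, the first inequality in \eqref{Eq:Proj} gives
\[
\sum_{\hat z:\ \hat u_1=u_1}\gamma_{\hat z}\le\alpha\,\pi_\emptyset(\pi_{u_1}\sigma_{u_1}\pi_{u_1})\pi_\emptyset.
\]
By \eqref{Eq:Proj} again, the right side is at most $\alpha\epsilon^{-1}2^{-nH(U_1Y)}\bI$, and its sum over $u_1$ is at most $\alpha\pi_\emptyset\sigma_\emptyset\pi_\emptyset\le\alpha\epsilon^{-1}2^{-nH(Y)}\bI$. As $\sum_z\tr\tilde\sigma_z\le1$, these two bounds prove \eqref{Eq:Omega} for $J=\{2\}$ and $J=\{1,2\}$, respectively. For $J=\{1\}$, sum over $z$ first and use $\tr\gamma_{\hat z}\le\tr\pi_{\hat z}\le\alpha\tr\sigma_{\hat z}$:
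\[
\Omega_{\{1\}}=\sum_{\hat z}\tr[\gamma_{\hat z}\,\pi_{\hat u_2}\sigma_{\hat u_2}\pi_{\hat u_2}]
\le\epsilon^{-1}2^{-nH(U_2Y)}\sum_{\hat z}\tr\gamma_{\hat z}\le\alpha\epsilon^{-1}2^{-nH(U_2Y)}.
\]
This proves the claim. Finally, \eqref{Eq:Sizes} gives $M_j\le1+\epsilon^{10}2^{nR_j}$. Since $R_j\ge0$ and $\epsilon\le1$, our sizes satisfy
\[
\prod_{j\in J}M_j-1\le3\epsilon^{10}2^{n\sum_{j\in J}R_j},\qquad
Q\prod_{j\in J}L_j\ge\epsilon^62^{n(h_0+\sum_{j\in J}h_j)}.
\]
By \eqref{Eq:Omega} and \eqref{Eq:Region}, each of the three terms in \eqref{Eq:T2} is at most $3\epsilon^{10-6-2}=3\epsilon^2$.
\end{proof}

\subsection{Collating the Bounds}

Props.~\ref{Prop:T0}--\ref{Prop:T2} and \eqref{Eq:Split} give $\E_P\,\ell=o(1)$, uniformly in $\ul m$. For each $n$, choose a realization of the code whose loss, averaged over $\ul m$ and $\ul s$, is at most the ensemble mean. For these codes,
\[
\overline\xi+\sum_{j\in[2]}\big|\tau_j(e_j)-\E\,\kappa_j(X_j,S_j)\big|\longrightarrow0.
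\]
Since $n^{-1}\log M_j\to R_j$ and $\E\,\kappa_j(X_j,S_j)\le\tau_j$, Thm.~\ref{Thm:Main} follows.\hfill$\square$

\section{Single Layer and Single Sender Bounds}
\label{Sec:Special}

Each case below is subject to the cost condition of Thm.~\ref{Thm:Main}.

\medskip\noindent\textit{UCCs alone}: With $U_1,U_2$ constant, the three inequalities reduce to $R_1+R_2\le\min_jH(V_j|S_j)-H(V_1\oplus V_2|Y)$. This gives \cite[Thm.~2]{Pad22}. Here $L_1=L_2=1$, and every nonempty bin of either Tx is a coset of the same linear code $\ker G$.

\medskip\noindent\textit{Unstructured codes alone}: With $V_1=V_2=0$, we get $R_j\le I(U_j;U_{3-j}Y)-I(U_j;S_j)$ and $R_1+R_2\le I(\ul U;Y)-I(\ul U;\ul S)$. This is the IID bound in the form used in \cite[Secs.~III-B and V]{Pad22}. The sum rate displayed in \cite[Thm.~1]{Pad22} has no penalty for the states, which we read as a misprint.

\medskip\noindent\textit{One sender}: Consider a single sender channel $\rho_{x_1s_1}$ and a PMF $p_{V_1X_1|S_1}$, with the finite alphabet of $V_1$ embedded in a field $\Fq$. Add a fictitious Tx $2$ with no state and no cost, whose input $X_2=V_2$ is uniform on $\Fq$ and reaches the Rx noiselessly. The UCC bound above becomes
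\[
H(V_1|S_1)-H(V_1\oplus V_2|YV_2)=I(V_1;Y)-I(V_1;S_1).
\]
Take $R_2=0$. Then $M_2=1$, so Tx $2$ sends a fixed sequence, which the Rx can prepare by itself. This gives \cite[Thm.~4]{Pad22}.

\begin{thebibliography}{99}

\bibitem{Pad22} A.~Padakandla, ``Communicating over a classical-quantum MAC with state information distributed at senders,'' arXiv:2203.01308, 2022.

\bibitem{PadPra} A.~Padakandla and S.~S. Pradhan, ``An achievable rate region based on coset codes for multiple access channel with states,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~10, pp.~6393--6415, 2017.

\bibitem{GouPad} F.~Gouiaa and A.~Padakandla, ``An achievable rate region for 3-user classical quantum broadcast channel via coset codes,'' arXiv:2503.08755, 2025.

\bibitem{Sen} P.~Sen, ``Unions, intersections and a one-shot quantum joint typicality lemma,'' \emph{S\=adhan\=a}, vol.~46, 2021.

\bibitem{Wilde} M.~M. Wilde, ``Quantum simultaneous decoding via pretty-good measurements of tilted states,'' arXiv:2610.15955, 2026.

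\bibitem{Pad25} A.~Padakandla, ``Communicating over a classical-quantum MAC with state information distributed at the senders,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, no.~8, 2025.

\bibitem{GelPin} S.~I. Gel'fand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, no.~1, pp.~19--31, 1980.

\bibitem{Boche} H.~Boche, N.~Cai, and J.~N\"otzel, ``The classical-quantum channel with random state parameters known to the sender,'' \emph{J. Phys. A}, vol.~49, no.~19, 195302, 2016.

\bibitem{KorMar} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~2, pp.~219--221, 1979.

\bibitem{PhiZam} T.~Philosof and R.~Zamir, ``On the loss of single-letter characterization: The dirty multiple access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~6, pp.~2442--2454, 2009.

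\bibitem{RenRen} J.~M. Renes and R.~Renner, ``Noisy channel coding via privacy amplification and information reconciliation,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~11, 2011.

\bibitem{Yassaee} M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, 2014.

\bibitem{Muramatsu} J.~Muramatsu and S.~Miyake, ``Multi-terminal codes using constrained-random-number generators,'' arXiv:1801.02875, 2018.

\bibitem{Song} E.~C. Song, P.~Cuff, and H.~V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, 2016.

\bibitem{ILL} R.~Impagliazzo, L.~A. Levin, and M.~Luby, ``Pseudo-random generation from one-way functions,'' in \emph{Proc. ACM STOC}, 1989.

\bibitem{Fawzi} O.~Fawzi, P.~Hayden, I.~Savov, P.~Sen, and M.~M. Wilde, ``Classical communication over a quantum interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~6, pp.~3670--3691, 2012.

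\bibitem{Harrow} A.~W. Harrow, C.~Y.-Y. Lin, and A.~Montanaro, ``Sequential measurements, disturbance and property testing,'' in \emph{Proc. ACM-SIAM SODA}, 2017.

\bibitem{Anshu} A.~Anshu, R.~Jain, and N.~A. Warsi, ``A hypothesis testing approach for communication over entanglement assisted compound quantum channel,'' arXiv:1706.08286, 2017.

\bibitem{HayNag} M.~Hayashi and H.~Nagaoka, ``General formulas for capacity of classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~7, pp.~1753--1768, 2003.

\end{thebibliography}
\end{document}
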